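# The Exact Capture Threshold in Abductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive learning (ABL) trains a predictor on labels inferred from its own predictions, so training can become committed to one of many compatible explanations. Gao and Jiang (2026) certify this commitment once the legal evidence exceeds one half, and show that one half is optimal as a universal guarantee for the predicted labels. We ask when the *explanation* is decided, which can happen long before the labels settle. For every candidate set of minimum Hamming distance $d\ge2$, over arbitrary finite alphabets, the threshold is exactly $2^{1-d}$. The reason is a Singleton bound for product distributions: if the two most probable explanations are tied, the legal evidence is at most $2^{1-d}$. Above this level, all admissible optimization geometries converge to the most probable explanation at rate $O(1/t)$. When every explanation has a rival at distance $d$, as under count or parity supervision, every nonstationary state below this level can still be steered to two different explanations. The barrier becomes $2^{\tau-d}$ at temperature $\tau\le1$. If only the selected explanation is separated from its rivals, it is replaced by a larger Poisson constant.

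## 1 Introduction

Abductive learning couples a perception model to a logical reasoner, which turns predictions and observed outcomes into new training labels (Zhou, 2019). The outcomes usually admit several complete label assignments, called *explanations*. A model can therefore fit its supervision while learning the wrong concepts (Marconato et al., 2023), and it matters how long the choice of explanation stays open.

Gao and Jiang (2026) gave a certificate that the choice is closed. It uses the *legal evidence*, the probability that independently drawn labels satisfy all constraints. Suppose that binary explanations differ pairwise in at least two labels. They prove that once the evidence exceeds $1/2$, no admissible sequence of Gram matrices changes a predicted label. Appendix A reviews other related work.

Their constant does not respond to stronger constraints. If all concepts but one are certain and the last is a coin flip, the evidence can equal $1/2$ however far apart the explanations are. Yet such a state is undecided only about a label: a single explanation holds all of its posterior mass. The same work points out that a concentrated posterior does not certify capture either. This leaves a natural question: **at what evidence is the explanation itself decided?**

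We answer it by studying ties between explanations in place of ties between labels. Halfway between two explanations at the minimum distance $d$, the evidence is $2^{1-d}$. One might expect higher ties elsewhere, since exponentially many other explanations can contribute evidence. We prove that there are none.

We make four contributions.

- **An exact barrier.** For every candidate set and temperature $\tau\le1$, the largest evidence at a tie is $2^{\tau-d}$ (Section 3).
- **Earlier capture.** Above the barrier, training converges to the most probable explanation. The result covers categorical concepts and adaptive metrics, and extends to shared heads of any rank (Section 4).
- **A converse.** The threshold is optimal for each binary candidate set, even with fixed isospectral Grams. If every explanation has a rival at distance $d$, it characterizes the captured states exactly (Section 5).
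- **Local separation.** If rivals may lie close to one another, the optimal barrier is a Poisson constant, equal to $1-1/e$ at distance two (Section 6).

## 2 Training Dynamics and the Leading Explanation

### 2.1 Evidence, leaders and ties

Concept $i\in\{1,\dots,N\}$ takes values in a finite set $A_i$ with at least two elements. The explanations, or legal assignments, form a set $\mathcal C\subseteq\prod_iA_i$ with $|\mathcal C|\ge2$ and minimum Hamming distance $d$. Except in Section 6, we assume $d\ge2$.

A prediction is a point $p=(p_{ia})$ in the product $\mathcal P$ of the probability simplices on the sets $A_i$. We identify assignments with vertices of $\mathcal P$. With uniform priors and temperature $\tau>0$, put

$$
L_z(p)=\prod_i p_{i,z_i},\qquad
\mathcal E_\tau(p)=\Big(\sum_{z\in\mathcal C}L_z(p)^{1/\tau}\Big)^{\tau},\qquad
q_z=\Big(\frac{L_z}{\mathcal E_\tau}\Big)^{1/\tau}.
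$$

The posterior marginals are $q_{ia}=\sum_{z:z_i=a}q_z$. The *native* model has $\tau=1$, and $\mathcal E=\mathcal E_1$ is its legal evidence. The quantity $-\log\mathcal E$ is the semantic loss (Xu et al., 2018).

A *leader* at $p$ is an explanation that maximizes $L_z(p)$. The *tie set* $\mathcal T\subseteq\mathcal P$ is the compact set of predictions with at least two leaders.

### 2.2 Admissible continuations

Each $p_i$ is a softmax of logits $y_{ia}$, with one reference logit per concept fixed at zero. Logit vectors, called *finite states*, correspond to interior points of $\mathcal P$. Training on the posterior marginals (He et al., 2024) ascends the potential $\Phi=2\log\mathcal E_\tau$, whose gradient is the residual $R_{ia}=2(q_{ia}-p_{ia})$.

Fix $\eta,\kappa_+>0$ with $\eta\kappa_+<2$. A continuation

$$
y_{t+1}=y_t+\eta K_tR(y_t) \tag{1}
$$

is *admissible* if the symmetric Gram matrices satisfy $\kappa_-I\preceq K_t\preceq\kappa_+I$ for some $\kappa_->0$ and all $t$. They may depend on the history. For binary concepts this is the update of Gao and Jiang (2026), whose step condition $\eta\kappa_+(N+1)<4$ implies ours.

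A trajectory *approaches* $z$ if $\delta_z=\sum_i(1-p_{i,z_i})$ tends to zero. A state is *captured* if all admissible continuations from it approach the same explanation.

## 3 How Much Evidence Can a Tie Carry?

The leader can change along a continuous path only where the path meets $\mathcal T$. Our main result gives the height of this set. Proofs for this section are in Appendix C.

**Theorem 1 (Exact evidence barrier).** *For every candidate set of minimum distance $d\ge2$ and every $0<\tau\le1$,*

$$
\max_{p\in\mathcal T}\mathcal E_\tau(p)=2^{\tau-d}.
$$

The value does not depend on the number of concepts, the alphabet sizes or the number of explanations. At the uniform binary prediction all explanations tie, and the theorem reduces to the Singleton bound $|\mathcal C|\le2^{N-d+1}$.

The proof reduces the general case to this classical one. At a highest tie, we show that any label used by neither of two suitably chosen leaders can be removed without lowering the evidence. What remains is a binary cube with the two leaders at opposite corners. In that cube, no explanation is more probable than it would be under the uniform distribution.

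**Corollary 1 (The landscape above the barrier).** *Let $z$ be a leader at $p\in\mathcal P$.*

1. *If $p$ is a finite state, $0<\tau\le1$ and $\mathcal E_\tau(p)>2^{\tau-d}$, then*
$$
q_{ia}\le\frac{2^{\tau-d}}{\mathcal E_\tau(p)}\,p_{ia}\qquad\text{for all } i \text{ and all } a\ne z_i. \tag{2}
$$
2. *For every $p$, the other explanations have total probability $\sum_{w\in\mathcal C\setminus\{z\}}L_w(p)\le2^{1-d}$.*
3. *The set $\{\mathcal E>2^{1-d}\}$ has one connected component for each explanation. Within the component of $z$, at most $d-2$ concepts have $p_{i,z_i}\le1/2$.*
4. *Among all paths joining two distinct explanations, the smallest possible peak of the semantic loss is $(d-1)\log2$.*

Inequality (2) is what drives training. Above the barrier, abduction lowers the probability of every label that disagrees with the leader, even when that label is the model's current prediction.

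**Remark 1 (Higher temperatures).** The restriction $\tau\le1$ is necessary. Extend a pair of binary words at distance $d$ to a maximal code of that distance. The balls of radius $d-1$ around its words cover the cube, so $|\mathcal C|\ge2^N(N+1)^{1-d}$. The uniform prediction is a tie with $\mathcal E_\tau=|\mathcal C|^\tau2^{-N}$, which is unbounded in $N$ when $\tau>1$.

## 4 Capture Before the Labels Settle

We now turn the barrier into a certificate for training. Proofs are in Appendix D.

### 4.1 Certifying the leader

**Theorem 2 (Capture at the distance threshold).** *Let $0<\tau\le1$, and let $y_T$ be a finite state with $\mathcal E_\tau(y_T)>2^{\tau-d}$. Then $y_T$ has a unique leader $z$. Every admissible continuation keeps $z$ as its unique leader and satisfies*

$$
\delta_z(y_t)=O\big((t-T+1)^{-1}\big).
$$

For $d=2$ and $\tau=1$, Corollary 1(3) shows that the predicted labels equal the leader. We then recover half-evidence capture and extend its dynamics to categorical concepts. Each further unit of distance halves the evidence required.

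Sudoku gives an example. A changed cell forces a second change in its row, and each of these forces another in its column. Hence $d\ge4$, and evidence above $1/8$ certifies capture.

**Example 1 (Capture with illegal predictions).** Let $\mathcal C=\{(+,+,+),(-,-,-)\}$, and give the label $+$ probabilities $(0.95,0.95,0.4)$. The predicted labels $(+,+,-)$ are illegal. Since $\mathcal E=0.3625>1/4$, every admissible continuation approaches $(+,+,+)$.

### 4.2 Shared heads and certified failure

A shared linear head produces logits $y=Xh$, where $X$ may have any rank. Call $z$ *realizable* if some head makes $z_i$ the strictly most probable label of every concept $i$.

**Corollary 2 (Capture with a shared head).** *Let $0<\tau\le1$ and*

$$
h_{t+1}=h_t+\eta M_tX^\top R(Xh_t),\qquad 0\prec m_-I\preceq M_t\preceq m_+I,\qquad \eta m_+\|X\|_{\rm op}^2<2. \tag{3}
$$

*If $\mathcal E_\tau(Xh_T)>2^{\tau-d}$, the leader $z$ at time $T$ remains the unique leader. If $z$ is realizable, the rate of Theorem 2 holds. Otherwise the trajectory approaches no explanation.*

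The last alternative cannot occur above half evidence, where the current head already realizes the leader. At the lower threshold it can occur, and it certifies that recovery will fail.

**Example 2 (Identifiable but unrecoverable).** Let $\mathcal C=\{(+,+,+,+),(-,-,-,+)\}$, with binary logits $y=(h_1,h_2,h_3,h_1/10)$. Only the first explanation is realizable. At $h=(-4,-4,-4)$ the second one leads and $\mathcal E\approx0.38>1/4$. No metric sequence obeying (3) can recover the first.

## 5 Can Capture Be Certified Any Earlier?

Theorem 1 shows that ties reach the threshold. This section shows that training can exploit them. Both results concern the native model and are proved in Appendix E.

### 5.1 Fixed Grams just below the threshold

**Proposition 3 (Optimality for each binary candidate set).** *Let $z,w$ be explanations at distance $d$ in a binary candidate set. Fix $0<\alpha<1$, $0<\eta<2$ and $c<2^{1-d}$. There are two diagonal Grams with spectrum $\{\alpha,1,\dots,1\}$ and a nonempty open set of finite states with $\mathcal E>c$, from which the first Gram selects $z$ and the second selects $w$.*

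Since $\alpha$ may be arbitrarily close to one, restricting to well-conditioned Grams does not lower the threshold.

### 5.2 The captured states

Proposition 3 exhibits some undecided states. Under a homogeneity assumption, all nonstationary states below the threshold are undecided.

**Theorem 4 (Exact characterization of capture).** *Suppose every explanation has a rival at distance $d$. A finite state $y$ is captured if and only if*

$$
R(y)\ne0\qquad\text{and}\qquad\mathcal E(y)\ge2^{1-d}.
$$

*If $R(y)\ne0$ and $\mathcal E(y)<2^{1-d}$, two admissible continuations from $y$ approach different explanations.*

The assumption holds for disjoint bag counts, where swapping two unequal labels in a bag gives a rival. It also holds for systems of parity constraints with $d\ge2$, by translation. For such supervision, the posterior weights and margins of a nonstationary state reveal nothing about capture beyond what its evidence reveals.

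The construction moves almost along a level set of the evidence. It gives up confidence in some concepts to gain it in others, until it reaches the cube spanned by a closest pair. Below $2^{1-d}$, the level set in this cube runs from one explanation's side to the other's.

Gao and Jiang (2026) bound experimentally the delay between irreversibility and half evidence under count supervision, using Grams with spectrum in $[1/4,4]$. By Theorem 4, any such delay below half evidence is due to the prescribed lower spectral bound.

## 6 Why the Rivals Must Also Be Separated

In the native binary model, local stability of $z$ depends only on its distance to its rivals (Gao and Jiang, 2026). The barrier $2^{1-d}$ also uses the distances among those rivals. We now drop that assumption and allow $d=1$. For $k\ge2$, define

$$
\lambda_k=\big((k-1)!\big)^{1/(k-1)},\qquad
\vartheta_k=1-e^{-\lambda_k}\sum_{j=1}^{k-1}\frac{\lambda_k^j}{j!}.
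$$

**Proposition 5 (The barrier around one isolated explanation).** *In the native model, suppose every rival of $z\in\mathcal C$ is at distance at least $k\ge2$ from $z$. If a finite state satisfies $\mathcal E(y_T)>\vartheta_k$ and $L_z(y_T)>e^{-\lambda_k}$, then every admissible continuation approaches $z$ at the rate of Theorem 2.*

*The level $\vartheta_k$ is optimal as a barrier: for every $c<\vartheta_k$, some such candidate set has a path from $z$ to a rival along which $\mathcal E>c$.*

| Distance | 2 | 3 | 4 |
|---|---|---|---|
| All pairs separated (Theorem 1) | 0.500 | 0.250 | 0.125 |
| Only $z$ separated (Proposition 5) | 0.632 | 0.413 | 0.274 |

The ratio of the two barriers grows exponentially, since $\vartheta_k\ge e^{-\lambda_k}=e^{-(1+o(1))k/e}$ and $1/e<\log2$. Densely packed rivals can collect evidence from small uncertainties spread over many concepts. Pairwise separation prevents this. The proof is in Appendix F.

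## 7 Conclusion

The minimum distance alone determines the evidence level that certifies capture for a candidate set. That level is $2^{1-d}$, and for count and parity supervision it separates the captured states from the undecided ones.

The analysis assumes uniform priors and exact full-batch updates, and the continuations in Theorem 4 may need badly conditioned Grams. Theorem 1 does not involve a parametrization, so it also fixes the leader along any continuous neural-network training path that stays above the barrier. Convergence for learned representations and stochastic updates remains open.

## Appendix A: Related Work

**Capture in ABL.** The closest work is Gao and Jiang (2026). They prove half-evidence capture for native binary updates, a static half-evidence bound for categorical concepts, and sharpness on one candidate set of distance two. Our passage from a static barrier to convergence follows their method: ascent along whole update segments, a separating head, and a reciprocal recurrence. What we add is the barrier at ties between explanations, its exact value, inequality (2), the converse results and the local barrier.

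**Landscapes of relaxed constraints.** Van Krieken et al. (2024) describe the zero-loss set of the semantic loss and its connected components. For $d\ge2$, Corollary 1 gives the exact loss at which these components first merge. Kyrillidis et al. (2020) show that critical points of nonconstant multilinear polynomials are saddles, a classical phenomenon that we also use. Karalias et al. (2026) certify basins for the expected number of violated clauses by assuming sign conditions on its derivatives throughout a box. For our objective, (2) derives such signs from a single evidence value.

**Distance bounds.** The counting step in Theorem 1 is the argument of Singleton (1964), and the bound on $\sqrt{L_zL_w}$ is the usual Bhattacharyya-type estimate. Bravyi et al. (2024) obtain the same constant $2^{1-d}$ as a bound on the overlap between a product state and a logical state of a quantum stabilizer code. Their proof uses the stabilizer structure. Our bound concerns arbitrary classical codes and does not use their result.

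**Ascending paths as gradient dynamics.** Bárta et al. (2012) show that dynamics with a strict Lyapunov function are gradient dynamics in a suitable metric. Lemma 4 uses a discrete form of this idea, with the secant matrix familiar from quasi-Newton methods.

## Appendix B: Proof Roadmap and Common Tools

| Result | Main ingredients | Proof |
|---|---|---|
| Theorem 1, Corollary 1 | Extremal tie, Singleton bound, Lemma 2 | Appendix C |
| Theorem 2, Corollary 2 | Theorem 1, Lemmas 1 and 3 | Appendix D |
| Proposition 3 | Perron vector at a closest pair | Appendix E.1 |
| Theorem 4 | Paths in a level set, Lemma 4 | Appendices E.2–E.3 |
| Proposition 5 | Poisson coupling, Lemmas 1–3 | Appendix F |

Write $p^{i\to a}$ for the prediction obtained from $p$ by making concept $i$ certain of label $a$. Each $L_z$ is affine in $p_i$, so

$$
\mathcal E(p)=\sum_a p_{ia}\,\mathcal E(p^{i\to a}). \tag{4}
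$$

**Lemma 1 (Segment ascent).** *Let $0\preceq K\preceq\kappa_+I$ and $\beta=1-\eta\kappa_+/2>0$. For $R=R(y)$ and $u\in[0,1]$,*

$$
\Phi(y+u\eta KR)-\Phi(y)\ge u\eta\beta\,R^\top KR.
$$

*Proof.* We have

$$
\Phi(y)=2\tau\log\sum_{z\in\mathcal C}\exp\Big(\frac1\tau\sum_iy_{i,z_i}\Big)-2\sum_i\log\sum_ae^{y_{ia}}.
$$

The first term is convex. The second derivative of $\log\sum_ae^{y_{ia}}$ in a direction $v_i$ is the variance of $v_{ia}$ under $p_i$. This is at most $(\max_av_{ia}-\min_av_{ia})^2/4\le\|v_i\|^2/2$. Hence $\nabla^2\Phi\succeq-I$. Taylor's formula and $K^2\preceq\kappa_+K$ give the claim. ∎

**Lemma 2 (A barrier forces contraction).** *Let $0<\tau\le1$, and let $p$ be a finite state with $\mathcal E_\tau(p)>b$. If the segment from $p$ to $p^{i\to a}$ contains a point with $\mathcal E_\tau\le b$, then $q_{ia}\le b\,p_{ia}/\mathcal E_\tau(p)$.*

*Proof.* Let $g(u)=\mathcal E_\tau((1-u)p+up^{i\to a})$. This is the $\ell_{1/\tau}$ norm of an affine function of $u$, so it is convex. If $g(u_0)\le b$ with $0<u_0\le1$, then

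$$
g'(0)\le\frac{b-g(0)}{u_0}\le b-g(0).
$$

Differentiating directly gives

$$
\frac{g'(0)}{g(0)}=\sum_zq_z\Big(\frac{\mathbf 1[z_i=a]}{p_{ia}}-1\Big)=\frac{q_{ia}}{p_{ia}}-1.
$$

Combining the two displays proves the lemma. ∎

## Appendix C: The Evidence Barrier

### C.1 Proof of Theorem 1

**Lower bound.** Let $z,w\in\mathcal C$ be at distance $d$. Every other vertex of the cube $\prod_i\{z_i,w_i\}$ is at distance less than $d$ from $z$ and is therefore illegal. At $p=(z+w)/2$ we have $L_z=L_w=2^{-d}$, so $p\in\mathcal T$ and $\mathcal E_\tau(p)=2^{\tau-d}$.

For the upper bound, first take $\tau=1$ and put $c=\max_{\mathcal T}\mathcal E>0$.

**Step 1: disagreeing with the leader gives low evidence.** Suppose $\mathcal E(p)>c$, so that $p$ has a unique leader $z$. We claim that

$$
\mathcal E(p^{i\to a})\le c\qquad\text{for all } i \text{ and all } a\ne z_i. \tag{5}
$$

The continuous function $L_z-\max_{w\ne z}L_w$ is positive at $p$. It is nonpositive at $p^{i\to a}$, where $L_z=0$. The segment between these points therefore meets $\mathcal T$. On this segment $\mathcal E$ is affine, starts above $c$, and is at most $c$ at the tie. It thus ends at or below $c$.

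**Step 2: inequality (5) also holds at a highest tie.** Among the points of $\mathcal T$ with evidence $c$, choose $p$ with the fewest positive entries.

Suppose $p$ were a local maximum of $\mathcal E$ on $\mathcal P$. Let $F$ be the face containing $p$ in its relative interior, and parametrize $F$ by dropping one positive entry per concept. In these coordinates $\mathcal E$ has degree at most one in each variable, so it is harmonic. By the maximum principle it is constant near $p$, and hence on $F$. Since $c>0$, all vertices of $F$ are then legal. But $F$ contains two leaders, so it has an edge, whose endpoints are at distance one. This contradicts $d\ge2$.

Hence $p$ is a limit of points with evidence above $c$. Pass to a subsequence with a common leader $z$. By continuity, $z$ is a leader at $p$ and (5) holds at $p$. Let $w\ne z$ be another leader at $p$.

**Step 3: only the labels of $z$ and $w$ occur.** Suppose $p_{ia}>0$ for some $a\notin\{z_i,w_i\}$. Since $L_z(p)>0$, we have $p_{ia}<1$. Obtain $p'$ by setting this entry to zero and renormalizing $p_i$.

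Every likelihood is either set to zero or multiplied by $1/(1-p_{ia})$, and the latter happens for $z$ and $w$. So $p'\in\mathcal T$. Moreover,

$$
c=p_{ia}\,\mathcal E(p^{i\to a})+(1-p_{ia})\,\mathcal E(p'),
$$

and (5) gives $\mathcal E(p')\ge c$. Thus $p'$ is a highest tie with fewer positive entries, a contradiction.

**Step 4: counting.** The prediction $p$ is now supported on $Q=\prod_i\{z_i,w_i\}$, a binary cube of dimension $m\ge d$. Since $L_z=L_w$,

$$
L_z^2=L_zL_w=\prod_{i:\,z_i\ne w_i}p_{i,z_i}\,p_{i,w_i}\le4^{-m}.
$$

As $z$ is a leader, every explanation has probability at most $2^{-m}$. Deleting $d-1$ of the $m$ free coordinates is injective on $\mathcal C\cap Q$, so $|\mathcal C\cap Q|\le2^{m-d+1}$. Therefore $c\le2^{1-d}$.

**Step 5: lower temperatures.** At any tie with leaders $z\ne w$, the largest likelihood is $\sqrt{L_zL_w}\le2^{-d}$. For $0<\tau\le1$ it follows that

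$$
\mathcal E_\tau\le\big(\max_{v\in\mathcal C}L_v\big)^{1-\tau}\,\mathcal E^{\tau}\le2^{-d(1-\tau)}\,2^{(1-d)\tau}=2^{\tau-d}.\qquad∎
$$

### C.2 Proof of Corollary 1

We may now use (5) with $c=2^{1-d}$. Together with (4), it shows that

$$
\mathcal E(p^{i\to z_i})\ge\mathcal E(p)\qquad\text{whenever }\mathcal E(p)>2^{1-d}\text{ and } z \text{ leads at } p. \tag{6}
$$

*Part 1.* The leader is unique by Theorem 1. As in Step 1, the segment from $p$ to $p^{i\to a}$ meets $\mathcal T$, where $\mathcal E_\tau\le2^{\tau-d}$. Apply Lemma 2.

*Part 2.* If there is only one rival $w$, then $L_w\le\sqrt{L_zL_w}\le2^{-d}$. Otherwise let $\mathcal E'$ be the evidence of $\mathcal C'=\mathcal C\setminus\{z\}$, whose minimum distance is at least $d$. Suppose $\mathcal E'(p)>2^{1-d}$. Let $w$ lead within $\mathcal C'$, and choose $i$ with $w_i\ne z_i$. Applying (6) to $\mathcal C'$ gives

$$
\mathcal E(p^{i\to w_i})\ge\mathcal E'(p^{i\to w_i})\ge\mathcal E'(p)>2^{1-d}.
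$$

Since $\mathcal E(p)\ge\mathcal E'(p)>2^{1-d}$, this contradicts (5) for $\mathcal C$.

*Part 3.* The leader is unique and locally constant on $\{\mathcal E>2^{1-d}\}$. Moving one $p_i$ linearly to the label $z_i$ increases no ratio $L_w/L_z$, and by (6) it does not decrease the evidence. Doing this for each concept connects $p$ to the vertex $z$ within the set. This identifies the components.

If $d-1$ concepts had $p_{i,z_i}\le1/2$, move only the other concepts. Then $z$ is the only explanation left in the support, so the evidence is at most $2^{1-d}$, a contradiction.

*Part 4.* Every path between distinct explanations meets $\mathcal T$, where the loss is at least $(d-1)\log2$. Along the straight segment between a closest pair, $\mathcal E=s^d+(1-s)^d\ge2^{1-d}$. ∎

## Appendix D: Certified Capture

Update (1) is the case $X=I$ of (3), in which every assignment is realizable. It therefore suffices to treat shared heads. Lemma 1 applies with $K_t=XM_tX^\top$ and $\kappa_+=m_+\|X\|_{\rm op}^2$.

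**Lemma 3 (Contraction gives convergence).** *Consider (3) with $0<\tau\le1$. Let $z\in\mathcal C$ be realizable and have no rival at distance one. Put $c=\mathcal E_\tau(y_T)$, and suppose that for some $0<\rho<1$,*

$$
q_{ia}\le(1-\rho)\,p_{ia}\qquad\text{for all } i,\ a\ne z_i\text{ and } t\ge T.
$$

*Then $\delta_z(y_t)=O((t-T+1)^{-1})$.*

*Proof.* Write $\delta=\delta_z$ and $V=-\Phi$. By Lemma 1, $\mathcal E_\tau\ge c$ for all $t\ge T$.

We first compare $V$ with $\delta$. The hypothesis gives $q_{i,z_i}\ge\rho$. Also,

$$
q_{i,z_i}\,\mathcal E_\tau^{1/\tau}=\sum_{w\in\mathcal C:\,w_i=z_i}L_w^{1/\tau}\le p_{i,z_i}^{1/\tau}.
$$

Hence $p_{i,z_i}\ge c\rho^\tau\ge c\rho$, and $V\le-2\log L_z\le2\delta/(c\rho)$.

The assignments at distance one from $z$ are illegal and have total probability at least $L_z\delta$. Since $\mathcal E_\tau\le\mathcal E$, we get $V\ge2(1-\mathcal E)\ge2L_z\delta$. Together,

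$$
0<2(c\rho)^N\delta\le V\le\frac{2\delta}{c\rho}. \tag{7}
$$

Next choose a head $v$ such that $x=Xv$ satisfies $x_{i,z_i}-x_{ia}\ge1$ for all $a\ne z_i$, with reference entries read as zero. Because $\sum_a(q_{ia}-p_{ia})=0$,

$$
v^\top X^\top R=2\sum_i\sum_{a\ne z_i}(x_{i,z_i}-x_{ia})(p_{ia}-q_{ia})\ge2\rho\delta\ge c\rho^2V.
$$

Lemma 1 and the Cauchy–Schwarz inequality now give

$$
V_{t+1}\le V_t-\gamma V_t^2,\qquad \gamma=\eta\beta m_-c^2\rho^4/\|v\|^2.
$$

Thus $V_{t+1}^{-1}\ge V_t^{-1}+\gamma$. Summing and using (7) proves the rate. ∎

*Proof of Theorem 2 and Corollary 2.* Let $c=\mathcal E_\tau(y_T)>2^{\tau-d}$. By Lemma 1, the evidence is at least $c$ along every later update segment. By Theorem 1 these segments avoid $\mathcal T$, so the leader $z$ never changes. Inequality (2) then gives the contraction hypothesis of Lemma 3 with $\rho=1-2^{\tau-d}/c$. This proves the rate when $z$ is realizable.

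Approaching $z$ would make $z$ realizable, and approaching another explanation would change the leader. So an unrealizable leader excludes both. ∎

## Appendix E: States Below the Threshold

### E.1 Proof of Proposition 3

Relabel so that $z=(+,\dots,+)$ and $w$ differs from $z$ in the first $d$ coordinates. Let $p_i=\sigma(y_i)$ be the probability of $+$, where $\sigma$ is the logistic function. A diagonal Gram $K=\operatorname{diag}(k_i)$ acts by

$$
p_i\mapsto\frac{p_ie^{\eta k_iR_i}}{1-p_i+p_ie^{\eta k_iR_i}}.
$$

This map is continuous on $\{p\in\mathcal P:\mathcal E(p)>0\}$ and preserves the face where $p_i=1$ for all $i>d$. On that face only $z$ and $w$ contribute, so for $i\le d$,

$$
R_i=2\big[\sigma(y_1+\dots+y_d)-\sigma(y_i)\big].
$$

In these $d$ coordinates the origin is fixed, with Jacobian $J=I+\frac\eta2K(\mathbf 1\mathbf 1^\top-I)$. All entries of $J$ are positive and its row sums exceed one. Its Perron eigenvalue is therefore $1+\eta\lambda/2$ for some $\lambda>0$. The left Perron vector $\ell$ satisfies $\sum_j\ell_jk_j-\ell_ik_i=\lambda\ell_i$, so $\ell_i\propto1/(\lambda+k_i)$.

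Take $k_1=\alpha$ and all other $k_i=1$. Then $\ell^\top(e_1-e_2)>0$, so $J^t(e_1-e_2)$ has positive entries for some $t$. For all small $\varepsilon>0$, the $t$-th iterate of $\varepsilon(e_1-e_2)$ also has positive entries. With $\mu_i=2p_i-1>0$, this iterate has leader $z$ and evidence

$$
2^{-d}\Big[\prod_{i\le d}(1+\mu_i)+\prod_{i\le d}(1-\mu_i)\Big]\ge2^{1-d}(1+\mu_1\mu_2)>2^{1-d}.
$$

Placing $\alpha$ in the second coordinate instead reverses the sign of $\ell^\top(e_1-e_2)$. The same start then reaches evidence above $2^{1-d}$ with leader $w$.

The starting evidence tends to $2^{1-d}$ as $\varepsilon\to0$, so fix a small $\varepsilon$ for which it exceeds $c$. By continuity, these finitely many strict inequalities persist for all interior points of $\mathcal P$ near the start. Theorem 2 completes the proof. ∎

### E.2 Following a path of nondecreasing evidence

Call $p\in\mathcal P$ *regular* if

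$$
G(p)=\sum_{i,a}p_{ia}\big[\mathcal E(p^{i\to a})-\mathcal E(p)\big]^2>0.
$$

Equivalently, $p$ is not a critical point of $\mathcal E$ on the smallest face containing it. A finite state is regular exactly when $R\ne0$.

**Lemma 4 (Path tracking).** *Let $\pi:[0,1]\to\mathcal P$ be a continuous path of regular points along which $\mathcal E$ is nondecreasing, with $\pi(0)$ interior. Finitely many updates (1) with $0\prec K_t\preceq\kappa_+I$ lead from $\pi(0)$ into any given neighborhood of $\pi(1)$.*

*Proof.* We first make the path smooth, interior and strictly ascending. On the affine hull of $\mathcal P$, consider the vector field

$$
W_{ia}(p)=p_{ia}\big[\mathcal E(p^{i\to a})-\mathcal E(p)\big]/G(p).
$$

It is smooth near the compact image of $\pi$, so its flow $\psi_u$ is defined there for all small $|u|$. By (4), $\sum_aW_{ia}=0$ and the derivative of $\mathcal E$ along $W$ equals one. Each $W_{ia}$ is a smooth multiple of $p_{ia}$, so the flow keeps interior points interior.

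Choose a smooth interior path $\tilde\pi$ uniformly close to $\pi$, with $\tilde\pi(0)=\pi(0)$. Choose a smooth function $g$ uniformly close to $\mathcal E\circ\pi$, with $g'>0$ and $g(0)=\mathcal E(\pi(0))$. Then

$$
\Gamma(s)=\psi_{g(s)-\mathcal E(\tilde\pi(s))}\big(\tilde\pi(s)\big)
$$

is a smooth interior path with $\mathcal E(\Gamma(s))=g(s)$. It starts at $\pi(0)$ and ends as close to $\pi(1)$ as desired.

Express $\Gamma$ in logits, so that $R(\Gamma)^\top\Gamma'=2g'/g>0$. Put $y_t=\Gamma(t/n)$, $v_t=y_{t+1}-y_t$ and $R_t=R(y_t)$. By compactness there are $b_1,b_2>0$ such that $v_t^\top R_t\ge b_1/n$ and $\|v_t\|\le b_2/n$ for all large $n$ and all $t<n$. Define

$$
K_t=\frac{v_tv_t^\top}{\eta\,v_t^\top R_t}+\frac{\kappa_+}{2}\Big(I-\frac{R_tR_t^\top}{\|R_t\|^2}\Big).
$$

Then $\eta K_tR_t=v_t$. Both summands are positive semidefinite, and their kernels meet only at zero because $v_t^\top R_t>0$. Hence $K_t\succ0$. Finally, $\|K_t\|_{\rm op}\le b_2^2/(\eta b_1n)+\kappa_+/2\le\kappa_+$ for large $n$. ∎

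### E.3 Proof of Theorem 4

A state with $R(y)=0$ never moves, so it is not captured.

Suppose $R(y)\ne0$ and $\mathcal E(y)\ge2^{1-d}$. The possible next states $\{y+\eta KR(y):0\prec K\preceq\kappa_+I\}$ form a convex set. By Lemma 1, the evidence exceeds $2^{1-d}$ throughout this set, so its points share one leader. Theorem 2 shows that $y$ is captured.

Now suppose $R(y)\ne0$ and $\mathcal E(y)<2^{1-d}$. By Sard's theorem on each of the finitely many faces, almost every level set of $\mathcal E$ in $\mathcal P$ consists of regular points. Move from $y$ a short distance in the direction $R(y)$, through regular points of increasing evidence, and stop at such a level $c\in(0,2^{1-d})$. The next three steps stay within $\{\mathcal E=c\}$.

**Step 1: reach an edge.** Suppose the smallest face containing the current point has dimension at least two. Choose two independent directions in this face, each transferring mass between two labels of one concept. On the resulting plane,

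$$
\mathcal E=c+\alpha_1s+\alpha_2t+\alpha_3st.
$$

The level set through the origin is the whole plane, a line, a pair of lines or a hyperbola. In each case it contains an unbounded path from the origin. Follow this path until it first meets the boundary of the face, and repeat.

Since $0<c<1$, the process stops inside an edge with exactly one legal endpoint $z$. Let $i$ be the concept that varies along this edge.

**Step 2: enter the cube of a closest pair.** Let $w$ be a rival of $z$ at distance $d$, and choose $j\ne i$ with $w_j\ne z_j$. Consider the square spanned by the current edge and the change from $z_j$ to $w_j$. Its two corners adjacent to $z$ are illegal.

If the opposite corner is legal, then $d=2$, and we take that corner as $w$. Otherwise $\mathcal E=p_{i,z_i}p_{j,z_j}$ on the square, and we follow the curve $p_{i,z_i}p_{j,z_j}=c$ to the other edge at $z$. In both cases we are now on an edge at $z$ of the $d$-dimensional cube spanned by $z$ and $w$.

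**Step 3: cross the cube.** Let $s_1,\dots,s_d$ be the probabilities of the labels of $z$ in this cube, ordered so that the current point is $(c,1,\dots,1)$. Here $\mathcal E=\prod_ls_l+\prod_l(1-s_l)$. Put $c'=2^{d-2}c$, which is less than $1/2$. The following three arcs lie in the cube, join end to end, and have evidence $c$:

1. $(c/u^{d-2},\,1,\,u,\dots,u)$, as $u$ decreases from $1$ to $1/2$.
2. $(s_1,s_2,\tfrac12,\dots,\tfrac12)$ with $(1-2s_1)(2s_2-1)=1-2c'$, as $(s_1,s_2)$ moves from $(c',1)$ to $(0,1-c')$.
3. $(0,\,1-c/u^{d-2},\,1-u,\dots,1-u)$, as $u$ increases from $1/2$ to $1$.

The last arc ends on an edge at $w$.

**Step 4: ascend.** We can stop either on the edge at $z$ after Step 2 or on the edge at $w$ after Step 3. From there, move toward the legal endpoint until $\mathcal E=3/4$. This gives two paths of regular points with nondecreasing evidence. They end above $2^{1-d}$, with leaders $z$ and $w$ respectively.

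Track each path by Lemma 4 and then use $K_t=\kappa_+I$. Each continuation involves finitely many distinct positive-definite matrices, so it is admissible. By Theorem 2, one approaches $z$ and the other approaches $w$. ∎

## Appendix F: The Barrier Around an Isolated Explanation

*Proof of Proposition 5.* We first show that

$$
L_z(p)=e^{-\lambda_k}\quad\Longrightarrow\quad\mathcal E(p)\le\vartheta_k. \tag{8}
$$

We use the standard Poisson coupling (see Serfling, 1975). Let $\Pi_i$ be independent Poisson variables with means $-\log p_{i,z_i}$, which sum to $\lambda_k$. The number $S$ of labels that disagree with $z$ has the law of $\sum_i\min(1,\Pi_i)$. A legal assignment has $S=0$ or $S\ge k$, so

$$
\mathcal E(p)\le e^{-\lambda_k}+\Pr\Big(\sum_i\Pi_i\ge k\Big)=\vartheta_k.
$$

Now let $c=\mathcal E(y_T)>\vartheta_k$. By Lemma 1 and (8), the inequality $L_z>e^{-\lambda_k}$ persists along all update segments. At each iterate $p$ and for each $a\ne z_i$, the likelihood $L_z$ falls to zero on the segment from $p$ to $p^{i\to a}$. By (8), this segment contains a point with $\mathcal E\le\vartheta_k$. Lemma 2 gives $q_{ia}\le(\vartheta_k/c)\,p_{ia}$, and Lemma 3 gives the rate. None of Lemmas 1–3 requires the rivals to be separated from one another.

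For optimality, let $z$ be the zero word, and let $\mathcal C$ consist of $z$ and all binary words of length $N>k$ and weight at least $k$. Give each concept the label $1$ with probability $s$. As $s$ runs from $0$ to $1$, this path joins $z$ to a rival. Setting $\lambda=s(N-k)$, we have

$$
1-\mathcal E=\sum_{j=1}^{k-1}\binom Njs^j(1-s)^{N-j}\le\Big(\frac N{N-k}\Big)^kf(\lambda),\qquad f(\lambda)=e^{-\lambda}\sum_{j=1}^{k-1}\frac{\lambda^j}{j!}.
$$

Since $f'(\lambda)=e^{-\lambda}\big(1-\lambda^{k-1}/(k-1)!\big)$, the maximum of $f$ on $[0,\infty)$ is $f(\lambda_k)=1-\vartheta_k$. For large $N$, the evidence along the whole path therefore exceeds any prescribed level below $\vartheta_k$. ∎
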